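# A sharp window threshold for online Lloyd's algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized online Lloyd's algorithm of Dasgupta, Mahajan and So estimates cluster masses from the last $s_n$ data points and caps its learning rates at $1/t_n$. Their proof that it converges to stationary points requires $s_n\gg n^{2/3}\log n$. We show that the true threshold is $\log(n/t_n)$. For every unbounded window of at most this order, and every cap allowed by their theorem, we construct a smooth density on which the algorithm has a non-stationary limit point with positive probability. Windows above the threshold give convergence for every compactly supported density, and so do bounded windows.

## 1 Introduction

Lloyd's method (Lloyd, 1982) is gradient descent on the $k$-means cost, with the gradient at each center divided by the mass of its cluster. An algorithm that only sees a stream of samples from a density $p$ has to estimate these masses. Dasgupta, Mahajan and So (2022), henceforth DMS, do so with a sliding window.

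> **Algorithm** (generalized online Lloyd's). Start from $k$ distinct centers in the support of $p$. For $n=0,1,2,\ldots$:
> 1. Draw $X\sim p$ and find its closest center $W_i$.
> 2. Let $\widehat P_i$ be the number of updates to $W_i$ in the previous $s_n$ steps, divided by $s_n$.
> 3. Set $W_i\leftarrow W_i-(W_i-X)/\max\{n\widehat P_i,\,t_n\}$.

Their Theorem 3.7 concerns continuous, compactly supported densities whose stationary tuples cannot accumulate at a tuple with two equal centers. It gives almost sure convergence to stationary points when
$$n^{2/3}\log n\ll s_n,\qquad s_n\log s_n\ll t_n\ll n. \tag{1}$$
The algorithm stores $s_n$ cluster labels, so it is natural to ask:

> *How short can the window be before convergence to stationary points is lost?*

**A motivating calculation.** Consider a center whose cluster has constant mass $P$. Its window is empty with probability $(1-P)^{s_n}$, so its mean learning rate is roughly
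$$\frac1{nP}+\frac{(1-P)^{s_n}}{t_n}.$$
If $s_n\gg\log(n/t_n)$, the first term dominates and all such centers learn at comparable speeds. If $s_n$ is bounded, the second term dominates and the speeds are again comparable. In between, centers of light clusters can be arbitrarily faster than centers of heavy ones.

**Challenges to analysis.** Unequal speeds do not by themselves prevent convergence. The cost still converges, so a counterexample must leave the stationary set infinitely often at a finite total cost. We also cannot choose the learning rates, which are random and exponentially sensitive to the current masses. Everything has to be encoded in one fixed density.

### 1.1 Main contributions

**A counterexample for slowly growing windows.** For every unbounded $s_n=O(\log(n/t_n))$, and every $t_n$ that can occur in (1), we construct a $C^\infty$ density on $\mathbb R^3$ on which the algorithm fails with $k=3$. The density satisfies all the assumptions of DMS.

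**A matching convergence theorem.** We prove convergence for $s_n\gg\log(n/t_n)$ and for bounded $s_n$. We need neither continuity of $p$ nor any assumption on the stationary set.

For polynomial $t_n$, the two results give an exact classification.

**Theorem (informal).** *Let $t_n=n^\beta$ with $2/3<\beta<1$, and let $s_n$ be non-decreasing with $s_n\log s_n=o(n)$. The algorithm converges to stationary points on every compactly supported density if and only if $s_n$ is bounded or $s_n/\log n\to\infty$.*

For example, windows of length $100$ and $\log n\log\log n$ always work, while a window of length $100\log n$ can fail.

### 1.2 Related work

MacQueen (1967) introduced online $k$-means with count-based rates, and proved convergence of the cost together with a time-averaged form of stationarity. Bottou and Bengio (1995) gave the gradient interpretation. Learning rates common to all centers fall within the framework of Bertsekas and Tsitsiklis (2000), and Tang and Monteleoni (2017) analyze them on finite datasets. For the offline algorithm, see Emelianenko, Ju and Rand (2008), Pagès and Yu (2014), and Portales, Cazelles and Pauwels (2024). We know of no earlier improvement of (1) and no lower bound on the window.

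DMS observe informally that an adversary could defeat convergence by slowing the centers with large gradients. We show that their own algorithm can do this without an adversary. The closest classical example is the cycle for coordinate descent of Powell (1973). Our landscape borrows the idea of an infinitely long smooth valley from Palis and de Melo (1982) and Absil, Mahony and Andrews (2005).

Short memory also causes the failure of Adam found by Reddi, Kale and Kumar (2018). There the rate is correlated with the current gradient, which biases the update. Here each center's expected update always points along its negative gradient.

## 2 Preliminaries

Let $p$ be a density on $\mathbb R^d$ with mean $\mu$, supported in a closed ball $\mathbb B$ of radius $R$. Let $\mathcal D_R$ be the set of $k$-tuples of distinct points of $\mathbb B$. For a tuple $w$, write $V_i(w)$ for its $i$th Voronoi cell, $P_i(w)$ for the mass of that cell, and $w_S$ for the subtuple indexed by $S$.

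### 2.1 The *k*-means problem

The cost is
$$f(w)=\frac12\int\min_i\|w_i-x\|^2\,p(x)\,dx.$$
We use the same symbol for tuples of any length, so $f(\mu)$ is the optimal one-center cost. The cost is Lipschitz on $\mathbb B^k$. By Lemmas 3.1 and 4.3 of DMS, it is $C^1$ at tuples $w$ of distinct points, and
$$\nabla_i f(w)=\int_{V_i(w)}(w_i-x)\,p(x)\,dx,\qquad f(w')\le f(w)+\langle\nabla f(w),w'-w\rangle+\tfrac12\|w'-w\|^2. \tag{2}$$

A sequence *converges to stationary points* if $\nabla f$ vanishes at each of its limit points in $\mathcal D_R$. This holds whenever $\nabla f$ tends to zero along the sequence.

### 2.2 The generalized online Lloyd's algorithm

Let $W^{(n)}$ be the iterates and $\mathcal F_n$ their natural filtration, including the first $n$ samples. Almost surely the iterates remain in $\mathcal D_R$ (DMS, Lemma 3.2) and all centers lie in the convex hull of the support. Write
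$$n_\circ=n-s_n,\qquad \gamma_i^{(n)}=\frac1{\max\{n\widehat P_i^{(n)},t_n\}},\qquad \Delta_n=\sum_i\gamma_i^{(n)}\|\nabla_if(W^{(n)})\|^2.$$
The following assumption is in force throughout.

**Assumption 1.** The integers $s_n\ge1$ and reals $t_n\ge1$ are non-decreasing, with $s_n\log s_n=o(n)$, $t_n=o(n)$ and $\sum_nt_n^{-2}<\infty$.

Each step has length at most $2R/t_n$ and can be written as
$$W_i^{(n+1)}-W_i^{(n)}=-\gamma_i^{(n)}\nabla_if(W^{(n)})+\xi_i^{(n+1)}, \tag{3}$$
where $\xi^{(n+1)}$ is a martingale difference of norm at most $4R/t_n$. Any martingale $\mathcal M$ with increments bounded by $C/t_n$ converges almost surely, and Doob's inequality gives
$$\mathbb E\Big[\sup_{n,n'\ge N}\|\mathcal M_{n'}-\mathcal M_n\|^2\,\Big|\,\mathcal F_N\Big]\le16C^2\sum_{n\ge N}t_n^{-2}. \tag{4}$$

**Lemma 2.1 (Descent).** *The sum $\mathbb E\sum_n\Delta_n$ is bounded in terms of $R$ and $\sum_nt_n^{-2}$ alone. Almost surely, $f(W^{(n)})$ converges to a limit $f^*$ and $\sum_{n\ge1}\|\nabla f(W^{(n)})\|^2/n<\infty$.*

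*Proof.* As in DMS, (2) and (3) give
$$f(W^{(n+1)})\le f(W^{(n)})-\Delta_n+\langle\nabla f(W^{(n)}),\xi^{(n+1)}\rangle+2R^2t_n^{-2}. \tag{5}$$
Summing and taking expectations proves the first claim. The last two terms form a convergent series, so the cost converges. Finally, $\gamma_i^{(n)}\ge1/n$ for large $n$. ∎

## 3 Main results

### 3.1 Non-convergence for slowly growing windows

**Theorem 3.1 (Non-convergence).** *Suppose that $s_n\to\infty$, that $\sum_nt_n^{-3/2}<\infty$, and that one of the following holds:*

*(a) $s_n=O(\log(n/t_n))$;*

*(b) $t_n=O(n^\beta)$ for some $\beta<1$, and $\liminf s_n/\log n<\infty$.*

*Then, for $k=d=3$, there are a compactly supported $C^\infty$ density and an initialization in its support such that, with positive probability, the iterates have a non-stationary limit point in $\mathcal D_R$. The stationary set of this density is compact in $\mathcal D_R$.*

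*Given $\delta>0$, the probability can be made at least $1-\delta$ after replacing $t_n$ by $\max\{t_n,T\}$ for a large constant $T$.*

Every $t_n$ permitted by (1) satisfies $\sum_nt_n^{-3/2}<\infty$.

*Proof sketch.* Two centers share a light, nearly spherical cluster, and the third sits in a heavy cluster. We perturb the light cluster so that the direction of the pair descends an infinite zigzag valley. On each swing, the pair briefly takes a small cluster from the heavy center, whose gradient is then bounded away from zero. The heavy center is too slow to react before the swing ends. Nearly flat stretches delay each swing until the ratio of speeds is large enough. Sections 5 and 6 give the proof.

### 3.2 Convergence for long and bounded windows

**Theorem 3.2 (Convergence).** *Suppose that $s_n/\log(n/t_n)\to\infty$ or that $s_n$ is bounded. Then $\nabla f(W^{(n)})\to0$ almost surely, for every $k$, $d$, compactly supported density and initialization.*

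*Proof sketch.* Shortly before any late time, the gradient was small. Since then, centers of non-negligible mass have barely moved. The other centers may have moved far, but they cannot have gained mass without lowering the cost, which has already converged. Section 4 gives the proof.

Together, Theorems 3.1(b) and 3.2 give the classification.

**Corollary 3.3.** *Suppose that $\sum_nt_n^{-3/2}<\infty$ and $t_n=O(n^\beta)$ for some $\beta<1$. The algorithm converges to stationary points almost surely on every instance if and only if $s_n$ is bounded or $s_n/\log n\to\infty$.*

**Remark 3.4 (Scope).** We prove no lower bound when $\sum_nt_n^{-3/2}=\infty$. When $t_n$ is not $O(n^\beta)$ for any $\beta<1$, we do not classify windows that oscillate across the threshold.

## 4 Analysis of long and bounded windows

### 4.1 Nearly stationary tuples

Since $p$ is integrable and compactly supported, the mass of a slab tends to zero with its width, uniformly over slabs. The next lemma is a version of the classical fact that a centroid stays away from the boundary of its cell (MacQueen, 1967; Emelianenko, Ju and Rand, 2008).

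**Lemma 4.1 (Isolation).** *For every $\eta>0$ there is $\rho=\rho(\eta)>0$ with the following property. Let $w$ be a tuple of distinct points with $P_i(w)\ge\eta$ and $\|\nabla_if(w)\|\le\rho$. Then no other center is within $2\rho$ of $w_i$. Moreover, adding a center at a distance in $[\rho,2\rho]$ from $w_i$ strictly lowers the cost.*

*Proof.* Choose $\delta$ so that slabs of width $2\delta$ have mass at most $\eta/2$, and set $\rho=\delta\eta/10$. For a unit vector $e$, let $g(x)=(x-w_i)\cdot e$. Then $\int_{V_i}|g|\,p\ge\delta\eta/2$ and $|\int_{V_i}g\,p|\le\rho$, so
$$\int_{V_i}(g-\rho)_+\,p\ge\frac{\delta\eta}4-\frac{3\rho}2>0.$$
Thus $V_i\cap\{g>\rho\}$ has positive mass. Its points are strictly closer to $w_i+\rho'e$ than to $w_i$ whenever $0<\rho'\le2\rho$. Both claims follow. ∎

**Lemma 4.2.** *Suppose that along a sequence in $\mathcal D_R$ we have $w\to\bar w$, $\nabla f(w)\to0$ and $P_i(w)\to\bar P_i$ for each $i$. Put $S=\{i:\bar P_i>0\}$, $2\eta=\min_{i\in S}\bar P_i$ and $\rho=\rho(\eta)$. Then $\|\bar w_i-\bar w_j\|\ge2\rho$ for $i\in S$ and $j\ne i$. The subtuple $\bar w_S$ is stationary with masses $\bar P_i$, and $f(\bar w_S)=f(\bar w)$.*

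*Proof.* Lemma 4.1 gives the separation. Deleting the centers outside $S$ reassigns $o(1)$ mass, so it changes the cost and the remaining masses and gradients by $o(1)$. These quantities are continuous at $\bar w_S$. ∎

**Lemma 4.3 (Rigidity).** *Let $w^{(n)}\in\mathcal D_R$ satisfy $\|w^{(n+1)}-w^{(n)}\|\to0$ and $f(w^{(n)})\to f^*$. Suppose there are times $m=m(n)\le n$, tending to infinity, such that:*

*(i) $\nabla f(w^{(m)})\to0$;*

*(ii) for each $i$ and $\eta>0$, we have $\|w_i^{(n')}-w_i^{(m)}\|\to0$ uniformly over those $n'\in[m,n]$ for which $P_i(w^{(l)})\ge\eta$ for all $m\le l<n'$.*

*Then $\nabla f(w^{(n)})\to0$.*

*Proof.* It suffices to prove the conclusion along subsequences on which $w^{(m)}$ and its masses converge. Take $\bar w,S,\eta,\rho$ from Lemma 4.2, so that $f(\bar w_S)=f^*$.

Choose $\delta\in(0,\eta/2)$ so that every $S$-tuple within $\delta$ of $\bar w_S$ has all masses at least $3\eta/2$. Let $n'$ be the first time in $[m,n]$ at which
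$$\|w_S-\bar w_S\|>\delta\qquad\text{or}\qquad\sum_{j\notin S}P_j(w)>\delta,$$
and let $n'=n$ if there is none. Before $n'$, each center in $S$ has mass at least $\eta$. By (ii), $w_S^{(l)}\to\bar w_S$ uniformly for $l\in[m,n']$.

Hence any limit point $w'$ of iterates from these intervals has $w'_S=\bar w_S$ and $f(w')=f(\bar w_S)$. By Lemma 4.1, no $w'_j$ with $j\notin S$ lies at a distance in $[\rho,2\rho]$ from a point of $\bar w_S$. The centers outside $S$ start at distance at least $2\rho-o(1)$ and take vanishing steps, so they cannot cross these annuli. In particular, none of these $w'_j$ equals a point of $\bar w_S$.

For $j\notin S$, the set of points strictly closer to $w'_j$ than to $\bar w_S$ has mass zero, because $f(w')=f(\bar w_S)$. Ties lie in finitely many hyperplanes. Dominated convergence now gives $P_j(w^{(n')})\to0$.

So for large $n$ neither stopping condition holds at $n'$, and $n'=n$. We have shown that $w_S^{(n)}\to\bar w_S$ and that the other masses vanish. The conclusion follows from (2). ∎

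### 4.2 Proof of Theorem 3.2 for long windows

Fix $i$ and a rational $\eta>0$. Let $B_n$ be the event that $\widehat P_i^{(n)}<\eta/2$ although $P_i(W^{(l)})\ge\eta$ for all $n_\circ\le l<n$. These events may occur infinitely often, but they carry little learning rate.

**Lemma 4.4.** *If $s_n/\log(n/t_n)\to\infty$, then almost surely $\sum_{2^j\le n<2^{j+1}}\mathbf 1_{B_n}/t_n\to0$ as $j\to\infty$.*

*Proof.* By the Azuma–Hoeffding inequality, for large $n$,
$$\Pr(B_n\mid\mathcal F_{n_\circ})\le e^{-\eta^2s_n/8}\le\Big(\frac{t_n}{ns_n}\Big)^2.$$
The block sums of $\Pr(B_n\mid\mathcal F_{n_\circ})/t_n$ are therefore at most $1/s_{2^j}\to0$.

The variables $U_n=(\mathbf 1_{B_n}-\Pr(B_n\mid\mathcal F_{n_\circ}))/t_n$ have $L^2$ norm at most $1/(ns_n)$, and $\mathbb E[U_nU_l]=0$ for $l\le n_\circ$. By Cauchy–Schwarz, their sum over the $j$th block has second moment at most $2\cdot2^{-j}$. The Borel–Cantelli lemma finishes the proof. ∎

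By Lemma 2.1, the minimum of $\|\nabla f(W^{(l)})\|$ over $l\in[(1-\delta)n,n]$ tends to zero for every $\delta\in(0,1)$. Letting $\delta\to0$ slowly gives times $m\le n$ with $m/n\to1$ that satisfy Lemma 4.3(i).

To check (ii), suppose that $P_i\ge\eta$ on $[m,n')$, and split the times $l\in[m,n')$ into two kinds.

- If $l_\circ\ge m$, then $\gamma_i^{(l)}\le2/(\eta l)+\mathbf 1_{B_l}/t_l$. These rates sum to $o(1)$ by Lemma 4.4.
- If $l_\circ<m$, then $l<m+s_n$, and the window contains every update since time $m$. After $j\ge1$ such updates of center $i$, its rate is at most $s_n/(jm)$. As in Lemma 6.9 of DMS, the rates actually used sum to at most $1/t_m+s_n(1+\log s_n)/m=o(1)$.

The displacement of center $i$ is at most $2R$ times the sum of the rates it uses. So (ii) holds and Lemma 4.3 applies. ∎

### 4.3 Proof of Theorem 3.2 for bounded windows

Now $s_n=s$ for large $n$. If $k=1$, then $\widehat P_1^{(n)}=1$ eventually and the preceding proof applies. Assume that $k\ge2$.

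First, $f^*<f(\mu)$ almost surely. To see this, apply Lemma 4.2 along a subsequence with vanishing gradient. If $|S|\ge2$, then
$$f(\mu)-f^*=\tfrac12\sum_{i\in S}\bar P_i\|\bar w_i-\mu\|^2>0.$$
If $|S|=1$, then $\bar w_S=\mu$, and another center $\bar w_j\ne\mu$ lies in the convex hull of the support. The open halfspace of points closer to $\bar w_j$ than to $\mu$ then meets the support, so again $f^*<f(\mu)$.

Fix $i$ and $\epsilon>0$, and choose $\eta>0$ with $(2R+2R^2)\eta<\epsilon$. If $f(w)\le f(\mu)-\epsilon$, then the centers at distance at least $\eta$ from $w_i$ have total mass at least $\eta$. Otherwise, assigning all the data to $w_i$ would give $f(\mu)\le f(w)+(2R+2R^2)\eta$.

Let $E_n$ be the event that $f(W^{(n)})\le f(\mu)-2\epsilon$ and $\|\nabla_if(W^{(n)})\|\ge\epsilon$. For large $n$, on $E_n$, the cost stays below $f(\mu)-\epsilon$ for the next $s$ steps. So with conditional probability at least $\eta^s$, all these steps update centers at distance at least $\eta$ from $W_i$.

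In that case $W_i$ does not move and its window empties. Inside $\mathbb B$, its cell changes only within $s$ slabs of width $O(1/t_n)$. Hence $\Delta_{n+s}\ge\epsilon^2/(4t_{n+s})$ for large $n$, and Lemma 2.1 gives $\sum_n\Pr(E_n)/t_{n+s}<\infty$.

Since $f^*<f(\mu)$ and $\sum_n(1/t_n-1/t_{n+s})<\infty$, it follows that almost surely
$$\sum_n t_n^{-1}\,\mathbf 1\{\|\nabla f(W^{(n)})\|\ge\epsilon\}<\infty\qquad\text{for every }\epsilon>0.$$
The last time $m\le n$ with gradient below $\epsilon$ therefore tends to infinity, and $\sum_{m\le l<n}1/t_l\to0$. Letting $\epsilon\to0$ slowly gives both hypotheses of Lemma 4.3. ∎

## 5 Analysis of the *k*-means cost

We now show that any small smooth function on the sphere $\mathbb S^2$ can be built into a $3$-means cost.

### 5.1 Prescribing halfspace integrals

We use the classical invertibility of the cosine and hemispherical transforms (Groemer, 1996; Rubin, 1999).

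**Lemma 5.1.** *There are an integer $M\ge3$ and a linear map $\Lambda$ with the following properties. Let $h,\ell\in C^\infty(\mathbb S^2)$, with $h$ even and $\ell$ odd. Then $g=\Lambda(h,\ell)$ is a smooth function supported in $\{1/4\le\|x\|\le1/2\}$, it is orthogonal to $1$, $x$ and $\|x\|^2$, and*
$$\int|\omega\cdot x|\,g\,dx=h(\omega),\qquad\int\operatorname{sgn}(\omega\cdot x)\,g\,dx=\ell(\omega),\qquad\|g\|_{C^3}\le C\|(h,\ell)\|_{C^M}.$$

*Proof.* Let $L_j$ be the Legendre polynomials. By the Funk–Hecke formula, the kernel $|\omega\cdot\omega'|$ multiplies spherical harmonics of even degree $j$ by $-4\pi L_j(0)/((j-1)(j+2))$. The kernel $\operatorname{sgn}(\omega\cdot\omega')$ multiplies those of odd degree $j$ by $4\pi L_{j-1}(0)/(j+1)$.

For even $j$ we have $|L_j(0)|\asymp(1+j)^{-1/2}$, so the inverse multipliers grow polynomially. Thus $h$ has a smooth even preimage $g_1$ and $\ell$ has a smooth odd preimage $g_0$, with a fixed loss of derivatives.

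Choose $\nu_0,\nu_1\in C_c^\infty(1/4,1/2)$ with $\int\nu_i(t)\,t^{2+j}\,dt=\mathbf 1\{i=j\}$ for $j=0,1,2$. Set $g(t\omega')=\nu_0(t)g_0(\omega')+\nu_1(t)g_1(\omega')$. The identities follow from polar coordinates and parity. ∎

### 5.2 A family of densities

Fix a unit vector $\mathbf e\in\mathbb R^3$ and put $v^0=100\,\mathbf e$. Write a triple of centers as $w=(u,v)$ with $u=(u_1,u_2)$, and use the coordinates
$$u_1=c+r\omega,\qquad u_2=c-r\omega,\qquad\omega\in\mathbb S^2,\qquad y=(c,r),\qquad z=\omega\cdot\mathbf e.$$

**Proposition 5.2 (Realization).** *Let $0<a\le1/10$. There are a point $y^0$, a number $f_0$ and constants $\eta,\eta',\iota,C>0$ with the following property. Call $\phi\in C^\infty(\mathbb S^2)$ admissible if $\|\phi\|_{C^M}\le\iota$. Each admissible $\phi$ has a smooth density $p_\phi$ for which, writing*
$$\Phi=f-f_0,\qquad F(u)=\Phi(u,v^0),\qquad\mathcal C=\{z\ge\tfrac18,\ \|y-y^0\|\le\eta,\ \|v-v^0\|\le\eta\},$$
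*the following hold.*

1. *The densities have a common compact support, which contains the centers of all tuples in $\mathcal C$. Their stationary sets are compact in $\mathcal D_R$, and $\|p_\phi-p_{\phi'}\|_{L^1}\le C\|\phi-\phi'\|_{C^M}$.*
2. *On a fixed neighborhood of $\mathcal C$, the derivatives of $f$ up to order three are bounded by $C$, and the cell of $v$ contains a fixed "heavy ball" of mass at least $1-2a$.*
3. *On that neighborhood, the Hessians $\nabla^2_yF$, $\nabla^2_{u_1}F$ and $\nabla^2_{u_2}F$ are at least $C^{-1}I$. For fixed $\omega$, the minimum of $F$ over $y$ is $\phi(\omega)$. The minimizer $y^*(\omega)$ is a fixed smooth function of $\omega$ and $\phi(\omega)$, and lies within $\eta/2$ of $y^0$.*
4. *Near every point of $\mathcal C$ with $z\le3/8$, we have $\Phi=F(u)+\frac{1-a}2\|v-v^0\|^2$.*
5. *The gradient $\nabla_vf$ does not vanish on the compact set $\mathcal K=\{w\in\mathcal C:z\ge5/8,\ \|v-v^0\|\le\eta'\}$.*

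*Proof.* **The light cluster.** For a centered density $q$, the two-center cost of $u$ is $\frac12\int\|x\|^2q+G_q(u)$, where
$$G_q(u)=\tfrac12\|c\|^2+\tfrac12r^2-r\int|\omega\cdot(x-c)|\,q(x)\,dx.$$
Let $q_0$ be a smooth radial density that is positive exactly on the open unit ball. Put $h_0=\int|\omega\cdot x|\,q_0<1/2$ and $y^0=(0,h_0)$.

On the sphere of configurations $\{y=y^0\}$, the function $G_{q_0}$ equals $-h_0^2/2$ and has zero gradient. Its $y$-Hessian there has eigenvalues $1$ and $1-h_0\int q_0/\|x\|$. The latter equals $1-\frac38\cdot\frac32>0$ for the uniform density. Take $q_0$ close enough to uniform that it stays positive.

The full Hessian at these configurations is then positive semidefinite, with kernel $\{(x,-x):x\perp\omega\}$. This kernel contains no nonzero vector of the form $(x,0)$ or $(0,x)$, so both diagonal blocks are positive definite. The three Hessian bounds persist for small $\eta$ and under small $C^2$ perturbations.

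**The other two clusters.** Let $x^\dagger=\frac{10^4-h_0^2}{200-h_0}\,\mathbf e$, whose norm lies in $(50,50.2)$. When $y=y^0$,
$$\|x^\dagger-v^0\|^2-\|x^\dagger-u_1\|^2=2h_0\|x^\dagger\|\,(z-\tfrac12).$$
Let $q_1$ be a smooth radial density on a small ball about $x^\dagger$. If this ball and $\eta$ are small enough, then near $\mathcal C$ the ball never meets the cell of $u_2$. It lies strictly inside the cell of $v$ when $z\le3/8$, and strictly inside the cell of $u_1$ when $z\ge5/8$.

For a small $\kappa>0$, define $v'$ by $a\kappa x^\dagger+(1-a-a\kappa)v'=(1-a)v^0$. Let $q_2$ be a smooth radial density that is positive exactly on the open ball of radius $48$ about $v'$. This is the heavy ball. We take
$$p=a\,q+a\kappa\,q_1+(1-a-a\kappa)\,q_2,$$
where $q-q_0$ is a small element of the range of $\Lambda$. Then $q$ is a centered density with the same support and second moment as $q_0$.

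Near $\mathcal C$, the heavy ball belongs to $v$ and the unit ball is shared by $u_1$ and $u_2$. For a constant $f_0$ independent of $q$, it follows that
$$\Phi=a\big(G_q(u)+\tfrac12h_0^2+\kappa\psi(u_1,v)\big)+\tfrac{1-a}2\|v-v^0\|^2,$$
where
$$\psi(u_1,v)=-\tfrac12\int\big(\|x-v\|^2-\|x-u_1\|^2\big)_+\,q_1(x)\,dx.$$
After a rotation and translation of $x$ that fixes the relevant halfspace, these integrals can be differentiated under the integral sign. This gives item 2.

Item 4 holds because $\psi$ vanishes there. For $z\ge5/8$ we have $\nabla_vf=(1-a-a\kappa)(v-v')$, which gives item 5 with $\eta'=\|v'-v^0\|/2$.

**Prescribing $\phi$.** Given parameters $(\omega,\kappa,\varphi)$, consider the unknowns $(c,r,h,\ell)\in\mathbb R^6$ and the function
$$\widetilde G=\tfrac12\|c\|^2+\tfrac12r^2-r(h-\ell\,\omega\cdot c)+\kappa\psi(c+r\omega,v^0).$$
Impose the six equations
$$\nabla_c\widetilde G=0,\qquad\partial_r\widetilde G=0,\qquad\omega\cdot c=0,\qquad\widetilde G=-\tfrac12h_0^2+\varphi/a.$$
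When $\kappa=\varphi=0$, they are solved by $(0,h_0,h_0,0)$ for every $\omega$. The linearization there is
$$(\dot c,\dot r,\dot h,\dot\ell)\mapsto(\dot c+h_0\dot\ell\,\omega,\ \dot r-\dot h,\ \omega\cdot\dot c,\ -h_0\dot h),$$
which is invertible. By the implicit function theorem and compactness of $\mathbb S^2$, there is a smooth solution for all $\omega$ and all small $\kappa,\varphi$.

Substitute $\varphi=\phi(\omega)$, and call the solution $(y^*(\omega),h(\omega),\ell(\omega))$. The functions $h-h_0$ and $\ell$ are small in $C^M$ when $\kappa$ and $\iota$ are small, and they are Lipschitz in $\phi$ in that norm. Multiply them by a fixed cutoff that equals $1$ for $z\ge1/16$ and $0$ for $z\le1/32$. Extend them from this hemisphere evenly and oddly, respectively, and let $q-q_0$ be their image under $\Lambda$.

For $z\ge1/16$ we now have
$$\int|\omega\cdot(x-c)|\,q=h(\omega)-\ell(\omega)\,\omega\cdot c+O\big((\omega\cdot c)^2\big).$$
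Since $\omega\cdot c=0$ at $y^*(\omega)$, the function $F$ has value $\phi(\omega)$ and zero $y$-gradient there. Fixing $\kappa$ and $\iota$ small gives item 3 and the Lipschitz bound in item 1.

**Compactness of the stationary set.** Take $\mathbb B$ to have center $74\,\mathbf e$ and radius $76$. It contains the support. Suppose that stationary triples converge to a triple $\bar w$ with two equal centers. By Lemma 4.2, one center of $\bar w$ is $\mu=(1-a)v^0$, the repeated center $\bar w_j$ differs from $\mu$, and $f(\bar w)=f(\mu)$.

The midpoint of $\mu$ and $\bar w_j$ lies within $38$ of $\lambda v^0$ for some $\lambda\in[0.82,0.87]$. The support contains the origin and the ball of radius $47$ about $v^0$. So its convex hull contains the ball of radius $47\lambda>38$ about $\lambda v^0$. The bisector of $\mu$ and $\bar w_j$ therefore has positive mass on both sides. This gives $f(\bar w)<f(\mu)$, a contradiction. ∎

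## 6 Analysis of slowly growing windows

Assume the hypotheses of Theorem 3.1. We first find long intervals on which light centers will be much faster than heavy ones.

**Lemma 6.1 (Fast intervals).** *There is $a\in(0,1/10]$ such that, with $\underline\gamma_n=(1-2a)^{s_n}/t_n$, some sequence of intervals $[N,N']$ with $N\to\infty$ satisfies*
$$\min_{N\le n\le N'}n\underline\gamma_n\to\infty,\qquad\sum_{n=N}^{N'}\underline\gamma_n\ge N^3.$$

*Proof.* In case (a), a small $a$ gives $n\underline\gamma_n\ge(n/t_n)^{1/2}\to\infty$. In particular $\sum_n\underline\gamma_n$ diverges, so a suitable $N'$ exists for every $N$.

In case (b), increase $\beta$ so that $t_n\le n^\beta$ eventually, and put $b=(1-\beta)/8$. Take $N'\to\infty$ with $s_{N'}\le C\log N'$, and let $N=\lceil N'^{\,b}\rceil$. On $[N,N']$ we have $s_n\le(C/b)\log n$, so a small $a$ gives $n\underline\gamma_n\ge n^{4b}$. The sum is then at least $N'^{\,4b}/2$, which exceeds $N^3$ for large $N'$. ∎

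Fix this $a$ in Proposition 5.2. Below, "item" refers to that proposition.

### 6.1 The valley

Parametrize $\omega$ by $z$ and by its longitude about $\mathbf e$. Write a positive longitude as $1/\theta$. Fix smooth functions $\chi,\widetilde\chi:\mathbb R\to[0,1]$ that are positive exactly on $(\frac1{20},1)$ and $(-\frac1{10},\frac1{10})$, respectively. Define
$$\sigma(\theta)=\tfrac12-\tfrac14\cos2\pi\theta,\qquad\alpha(\theta)=\sum_{m\ge0}\big(b_m\chi(\theta-m)+\epsilon_m\widetilde\chi(\theta-m)\big),\qquad A(\theta)=\int_\theta^\infty\alpha,$$
$$\phi=A(\theta)+\iota'e^{-\theta}\,(z-\sigma(\theta))^2.$$
Here $b_m>0$ is decreasing, $0\le\epsilon_m\le b_m$, and $\epsilon_0=\epsilon_1=0$.

Extend $\phi$ by zero to non-positive longitudes. Multiply it by a fixed cutoff supported in the chart and equal to $1$ near the rectangle with longitude in $[0,2]$ and $z\in[\frac18,\frac78]$. The term containing $e^{-\theta}$ is smooth and flat at longitude zero, and each summand of $A$ is smooth. So $\phi$ is smooth and admissible for all choices of the $\epsilon_m$, provided $\iota'>0$ and each $b_m$ are small enough.

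The valley follows the curve $z=\sigma(\theta)$, and its bed has height $A(\theta)$. Let $Q=F-A(\theta)$ be the height above the bed. When $\epsilon_m=0$, the bed contains a flat *plateau*
$$\Pi_m=\{m\le\theta\le m+\tfrac1{20},\ Q=0,\ v=v^0\}.$$
A positive $\epsilon_m$ tilts this plateau. For $m\ge1$, the passage from one plateau to the next takes place in the tube
$$\mathcal T_m=\{w\in\mathcal C:\ m-\tfrac1{10}\le\theta\le m+1+\tfrac1{20},\ |z-\sigma(\theta)|\le\tfrac1{20}\}.$$
If $\theta$ is within $1/10$ of an integer, then $\sigma(\theta)<0.3$. So $z<3/8$ on that part of the tube, and item 4 applies.

On a neighborhood of $\mathcal T_m$, with constants depending on $m$ but not on $(b_j)$ or $(\epsilon_j)$,
$$Q\asymp\|y-y^*\|^2+(z-\sigma)^2,\qquad\|\nabla Q\|^2\le C_mQ,\qquad Q+\alpha(\theta)^2\le C_m\|\nabla F\|^2. \tag{6}$$
Indeed, by items 2 and 3, $F-\phi$ is comparable to $\|y-y^*\|^2$ and has gradient $O(\|y-y^*\|)$. This gives the first two estimates. For the third, $\nabla_yF$ controls $\|y-y^*\|$, then $\partial_zF$ controls $|z-\sigma|$, and then $\partial_\theta F$ controls $\alpha$.

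### 6.2 Motion on a plateau

Put $\Sigma_N=\sum_{n\ge N}t_n^{-3/2}$. Call a nonnegative random variable *negligible* if its expectation given $\mathcal F_N$ is bounded by a function of $\Sigma_N$ that tends to zero with $\Sigma_N$. The function may depend on $m$, but not on $(\epsilon_j)$. By (4) and (5), the largest increase of the cost between two times after $N$ is negligible.

The next lemma shows that the light centers cannot drift across a plateau, whatever the ratio of their learning rates. It adapts Łojasiewicz's finite-length argument to two blocks with unrelated rates.

**Lemma 6.2.** *Let $\epsilon_{m+1}=0$, let $\Sigma_N$ be small, and put $U=\{w\in\mathcal T_m:|\theta-m-1-\frac1{40}|\le\frac1{50}\}$. There is a negligible variable $\mathcal N$ such that, whenever $N\le n\le n'$ and $W^{(l)}\in U$ for all $n\le l<n'$,*
$$\|u^{(n')}-u^{(n)}\|\le C_m\sqrt{Q(u^{(n)})}+\mathcal N.$$
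*The constant $C_m$ does not depend on $(b_j)$ or $(\epsilon_j)$.*

*Proof.* Near $U$, we have $\nabla_{u_j}f=\nabla_{u_j}F=\nabla_{u_j}Q$. Call this vector $g_j$. For a large constant $K$, define
$$\Psi_{l,j}=K\sqrt{Q+1/t_l}+\sqrt{\|g_j\|^2+1/t_l},\qquad\Psi_l=\min\{\Psi_{l,1},\Psi_{l,2}\}.$$
By (6) and item 2, $\Psi_{l,j}$ has gradient $O(1)$ and Hessian $O(t_l^{1/2})$, with constants depending on $m$ and $K$.

Suppose that $W^{(l)}\in U$. Label the two light centers $j,j'$ so that $\|g_j\|\le\|g_{j'}\|$ at this point. Since $\nabla^2_{u_j}F\succeq C^{-1}I$,
$$\langle g_j,\nabla_{u_j}\Psi_{l,j}\rangle\ge\frac{C^{-1}\|g_j\|^2}{\sqrt{\|g_j\|^2+1/t_l}}.$$
Since (6) gives $Q\le C_m\|g_{j'}\|^2$,
$$\langle g_{j'},\nabla_{u_{j'}}\Psi_{l,j}\rangle\ge\frac K{C_m}\cdot\frac{\|g_{j'}\|^2}{\sqrt{\|g_{j'}\|^2+1/t_l}}-C\|g_{j'}\|.$$
Now use $x^2/\sqrt{x^2+\delta}\ge x-\sqrt\delta$ and fix $K$ large in terms of $m$. For both $i=1,2$ we obtain
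$$\langle g_i,\nabla_{u_i}\Psi_{l,j}\rangle\ge C^{-1}\|g_i\|-C_mt_l^{-1/2}.$$

We have $\Psi_{l+1}\le\Psi_{l,j}$ everywhere, and $\Psi_l=\Psi_{l,j}$ at $u^{(l)}$. Taylor's formula, (3) and $\gamma_i^{(l)}\le1/t_l$ give
$$\Psi_{l+1}(u^{(l+1)})\le\Psi_l(u^{(l)})-C^{-1}\sum_{i=1}^2\gamma_i^{(l)}\|g_i\|+\langle\nabla\Psi_{l,j},\xi^{(l+1)}\rangle+C_mt_l^{-3/2}.$$
Sum over $n\le l<n'$. The noise terms, set to zero outside $U$, form a martingale to which (4) applies. So the total length of the drift in (3) is at most $C\Psi_n(u^{(n)})$ plus a negligible term.

Finally, $\Psi_n\le C_m(\sqrt Q+t_n^{-1/2})$, and the accumulated noise in (3) is negligible by (4). ∎

### 6.3 Confinement to the valley

We now fix the $b_m$. For $m\ge1$, take $b_m$ so small that:

- $Q\ge4b_m$ on the side walls $|z-\sigma|=\frac1{20}$ and $\|y-y^0\|=\eta$ of $\mathcal T_m$;
- a displacement of size $C_m\sqrt{3b_m}$ in Lemma 6.2 changes $\theta$ by at most $\frac1{100}$.

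This is possible because the relevant constants do not depend on $(b_j)$.

Assume that $\epsilon_{m+1}=0$, and put $\lambda_m=b_m\int_{0.9}^1\chi$. On $\mathcal T_m$ we have $A\ge A(m+1)\ge A(m)-2b_m$. At points of $\mathcal T_m$ with $z\ge3/8$, we have $\theta\in[m+0.1,\,m+0.9]$. There $F\ge A(m+1)+\lambda_m$, and (6) bounds $\|\nabla F\|$ below independently of $(\epsilon_j)$.

For a small radius $0<\varrho_m\le\min\{\eta',\eta/2\}$, define
$$\Omega=\{w\in\mathcal T_m:\|v-v^0\|\le\varrho_m\},\qquad Z=\{w\in\Omega:z\ge\tfrac38\}.$$
By item 2, we can choose $\varrho_m$ and $d_m>0$, independently of $(\epsilon_j)$, so that
$$|\Phi-F|\le\tfrac18\lambda_m\ \text{ on }\Omega,\qquad\|\nabla_uf\|\ge2d_m\ \text{ and }\ \Phi\ge A(m+1)+\tfrac78\lambda_m\ \text{ on }Z. \tag{7}$$

**Lemma 6.3 (Confinement).** *There is $\zeta_m>0$ with the following property. Suppose that $W^{(N)}\in\Omega$ satisfies $\theta\le m+1$, $\Phi\le A(m)+\zeta_m$ and $\|v-v^0\|\le\zeta_m$. Let $\tau$ be the next exit time from $\Omega$, and let*
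$$L=\sum_{N\le n<\tau}\gamma_3^{(n)}\,\mathbf 1\{W^{(n)}\in Z\}.$$
*Then $\Pr(\tau<\infty,\ L\le\zeta_m\mid\mathcal F_N)\to0$ as $\Sigma_N\to0$, uniformly in the starting point and in $(\epsilon_j)$.*

*Proof.* Take $\zeta_m\le\frac12\min\{b_m,\lambda_{m-1}\}$ with $\zeta_m^2+8R^2\zeta_m\le\varrho_m^2/2$. Up to a negligible error, $\Phi\le A(m)+\zeta_m$ at all times after $N$. Steps are uniformly small, so it suffices to keep the iterates away from each face of $\Omega$.

On the upstream face $\theta=m-\frac1{10}$, item 4 gives $\Phi\ge A(m)+\lambda_{m-1}$. On the side walls, $\Phi\ge A(m+1)+4b_m-\lambda_m/8\ge A(m)+b_m$. Both are out of reach.

Next consider the face $\|v-v^0\|=\varrho_m$. On $\Omega\setminus Z$, item 4 gives $\langle v-v^0,\nabla_vf\rangle\ge0$. Expanding the square with (3) and applying (4), we get
$$\sup_{N\le n\le\tau}\|v^{(n)}-v^0\|^2\le\zeta_m^2+8R^2L+\text{a negligible term}.$$
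This excludes the face when $L\le\zeta_m$.

To reach the downstream face, the iterates must first pass $\theta=m+1+\frac1{40}$. At that time $Q\le\Phi-A(m+1)\le3b_m$ with probability tending to one. By Lemma 6.2, they then remain in $U$ before time $\tau$, again with probability tending to one. The set $U$ is separated from the downstream face. ∎

**Lemma 6.4 (Settling).** *Almost surely, if the iterates eventually stay in $\Omega\cap\{\Phi\le A(m+1)+\lambda_m/2\}$, then their distance to $\Pi_{m+1}$ tends to zero.*

*Proof.* By (7), this compact set avoids $Z$. So on it,
$$\Phi=A(\theta)+Q+\tfrac{1-a}2\|v-v^0\|^2,$$
and in particular $\theta>m+0.9$. Lemma 2.1 gives a stationary limit point. By (6), that point has $Q=0$, $\alpha(\theta)=0$ and $v=v^0$, so it lies in $\Pi_{m+1}$. Hence $\Phi(W^{(n)})\to A(m+1)$. This is the minimum of $\Phi$ on the set, and it is attained only on $\Pi_{m+1}$. ∎

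### 6.4 One swing

Fix an initialization. Let $\mathcal G_m$ be the event that the iterates visit $\mathcal K$ at least $m-2$ times and their distance to $\Pi_m$ tends to zero.

**Lemma 6.5.** *Let $m\ge2$ and fix $\epsilon_2,\ldots,\epsilon_{m-1}$. Let $\Pr_\epsilon$ refer to the density with $\epsilon_m=\epsilon$ and $\epsilon_j=0$ for $j>m$. For every $\delta>0$, there are arbitrarily small $\epsilon>0$ with*
$$\Pr\nolimits_\epsilon(\mathcal G_{m+1})\ge\Pr\nolimits_0(\mathcal G_m)-\delta.$$

*Proof.* Let $[N,N']$ run through the intervals of Lemma 6.1, and take $\epsilon=N^{-5/4}$. Constants may depend on $m$ and $(b_j)$, but not on $N$.

**Step 1: the tilt is invisible before time $N$.** By item 1, the laws of the first $N$ samples under $\Pr_0$ and $\Pr_\epsilon$ differ by $O(N\epsilon)=o(1)$ in total variation. So with $\Pr_\epsilon$-probability at least $\Pr_0(\mathcal G_m)-o(1)$, the iterates visit $\mathcal K$ at least $m-2$ times before $N$, and $W^{(N)}$ is within $o(1)$ of the untilted plateau $\Pi_m$. Call this event $E$.

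Since $y^*$ changes by $O(\epsilon)$, the hypotheses of Lemma 6.3 hold on $E$ for large $N$. From now on we work under $\Pr_\epsilon$.

**Step 2: the heavy center barely reacts before time $N'$.** For $n\in[N,N']$, the bound $n\underline\gamma_n\ge1$ gives $s_n=O(\log n)$. Monotonicity and $\sum_nt_n^{-3/2}<\infty$ give $t_n\ge n^{2/3}/C$. So the iterates move by $o(1)$ during any window $[n_\circ,n]$, uniformly over these $n$.

Suppose that $W^{(n_\circ)}$ is close to $\mathcal C$. By item 2, every sample of this window that lands in the heavy ball updates $v$. The number $J$ of these samples is binomial, with success probability at least $1-2a$, and is independent of $\mathcal F_{n_\circ}$. Since $\mathbb E[s_n/J;\,J\ge1]\le2s_n\,\mathbb E[1/(J+1)]\le3$,
$$\mathbb E[\gamma_3^{(n)}\mid\mathcal F_{n_\circ}]\le\frac{(2a)^{s_n}}{t_n}+\frac3n=o(\underline\gamma_n). \tag{8}$$
The last estimate is uniform on $[N,N']$. It uses both $s_n\to\infty$ and $n\underline\gamma_n\to\infty$.

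On the other hand, $J=s_n$ with probability at least $(1-2a)^{s_n}$. In that case both light centers have empty windows, so
$$u^{(n)}=u^{(n_\circ)},\qquad\Delta_n\ge\|\nabla_uf(W^{(n)})\|^2/t_n. \tag{9}$$

Let $Z^+$ be a small fixed neighborhood of $Z$. For large $N$, the event $W^{(n)}\in Z$ implies $W^{(n_\circ)}\in Z^+$. By (7) and item 2, the latter implies $\|\nabla_uf(W^{(n)})\|\ge d_m$. Combining (8), (9) and Lemma 2.1,
$$\mathbb E\sum_{n=N}^{N'}\gamma_3^{(n)}\mathbf 1\{W^{(n)}\in Z\}\le o(1)\sum_{n=N}^{N'}\underline\gamma_n\Pr(W^{(n_\circ)}\in Z^+)\le\frac{o(1)}{d_m^2}\,\mathbb E\sum_n\Delta_n=o(1). \tag{10}$$

**Step 3: the descent ends by time $N'$.** Let $Y=\{w\in\Omega:\Phi\ge A(m+1)+\lambda_m/4\}$. By (7), each point of $Y$ has $Q\ge\lambda_m/16$ or $A(\theta)\ge A(m+1)+\lambda_m/16$. In the second case, $\theta$ is at least a fixed distance below $m+1$, so $\alpha(\theta)\ge\epsilon/C$. Thus (6) gives $\|\nabla F\|\ge\epsilon/C$ on $Y$.

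Suppose that $W^{(n_\circ)}\in Y$ and $J=s_n$. If $W^{(n_\circ)}\notin Z$, then item 4 and (9) give $\nabla_uf(W^{(n)})=\nabla F(u^{(n_\circ)})$. Otherwise $\|\nabla_uf(W^{(n)})\|\ge d_m$. In both cases $\Delta_n\ge\epsilon^2/(Ct_n)$. By Lemma 2.1,
$$\sum_{n=N}^{N'}\underline\gamma_n\Pr(W^{(n_\circ)}\in Y)\le C\epsilon^{-2}=CN^{5/2}.$$
The terms with $n\ge2N$ have $n_\circ\ge N$, and their weights $\underline\gamma_n$ sum to at least $N^3-N$. So some deterministic time $N''\in[N,N']$ has $\Pr(W^{(N'')}\in Y)=O(N^{-1/2})$.

**Step 4: conclusion.** Discard from $E$ an event of probability $o(1)$. We may then assume that the random sum in (10) is at most $\zeta_m$, that $W^{(N'')}\notin Y$, and that the cost never rises by more than $\lambda_m/4$ after time $N$.

If $\tau\le N''$, then $L\le\zeta_m$. If $\tau>N''$, then $\Phi\le A(m+1)+\lambda_m/2$ from time $N''$ on. By (7), the iterates never return to $Z$, so again $L\le\zeta_m$. Lemma 6.3 now gives $\tau=\infty$ outside a further event of probability $o(1)$. By Lemma 6.4, the iterates approach $\Pi_{m+1}$.

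On the way, $\theta$ passes within $o(1)$ of $m+\frac12$. At that time $z\ge\frac34-\frac1{20}-o(1)>\frac58$ and $\|v-v^0\|\le\eta'$. This is one more visit to $\mathcal K$, so $\mathcal G_{m+1}$ occurs. ∎

### 6.5 Proof of Theorem 3.1

Let $p_m$ be the density obtained by setting $\epsilon_j=0$ for all $j\ge m$. Initialize at the point with $\theta=2$ on the plateau $\Pi_2$ of $p_2$. By item 1, these centers lie in the support of every density in the family.

**The first plateau.** Fix a small $\zeta>0$ and then a large $N$. With positive probability, the first $N$ samples all fall within $\zeta$ of $v^0$. Then $u^{(N)}=u^{(0)}$, $\|v^{(N)}-v^0\|\le\zeta$ and $\Phi(W^{(N)})\le A(2)+\zeta^2$.

Conditionally on this, $\Phi$ stays below $A(2)+\lambda_1/2$ forever with probability tending to one as $\Sigma_N\to0$. In that case $L=0$ in Lemma 6.3 with $m=1$. Lemmas 6.3 and 6.4 therefore give
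$$\pi_0:=\Pr\nolimits_{p_2}(\mathcal G_2)>0.$$
If $t_n$ is replaced by $\max\{t_n,T\}$, then $\Sigma_0\to0$ as $T\to\infty$, while $a$ and $p_2$ can be kept unchanged. The same argument with $N=0$ shows that $\pi_0\to1$.

**Infinitely many swings.** Fix $\delta'\in(0,\pi_0)$. We choose the $\epsilon_m$ inductively so that $\Pr_{p_m}(\mathcal G_m)>\pi_0-\delta'$ for all $m\ge2$.

Given $p_m$, choose $n_m$ so that, with probability greater than $\pi_0-\delta'$, there are at least $m-2$ visits to $\mathcal K$ before time $n_m$. By Lemma 6.5, we can choose $\epsilon_m>0$ that preserves the induction hypothesis and satisfies
$$\|p_{m+1}-p_m\|_{L^1}\le\frac{2^{-m}}{\max_{j\le m}n_j}.$$

Let $p$ be the smooth density defined by the whole sequence $(\epsilon_m)$. By item 1, $p_m\to p$ in $L^1$, so $n_m\|p-p_m\|_{L^1}\le2^{1-m}$. Comparing the laws of the first $n_m$ samples gives
$$\Pr\nolimits_p(\text{at least }m-2\text{ visits to }\mathcal K)\ge\pi_0-\delta'-2^{1-m}.$$
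Let $m\to\infty$. With probability at least $\pi_0-\delta'$, the iterates visit the compact set $\mathcal K\subset\mathcal D_R$ infinitely often, and hence have a limit point in it. By item 5, that point is not stationary. Taking $T$ large and $\delta'$ small gives the last assertion of the theorem. ∎
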